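# The Size of the Dikin Tube in Constrained Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Barrier-metric methods for constrained bilevel optimization follow the lower barrier minimizer through a tube of Dikin neighborhoods, each with its own frozen metric. We ask how many neighborhoods the tube requires. For a convex quadratic lower objective and $k$ upper variables, the answer is governed by a quantity that does not involve the barrier: the least number $N_\epsilon$ of simplicial pieces in an $\epsilon$-optimal piecewise affine lower response. For any $\nu$-self-concordant barrier with weight $\mu=\epsilon/(2\nu)$, the tube size lies between $N_\epsilon$ and $N_\epsilon(\sqrt\nu\log(1/\mu))^k$, up to constants depending on $k$ and a scale inside the logarithm. The factor is sharp, and no condition number or nondegeneracy assumption enters. An algorithm that takes one Newton step per neighborhood attains the upper bound. On polytopes it also competes with every piecewise polynomial response. Finally, we determine the worst-case tube size. It is $\log^k(1/\mu)$ for quadratic objectives on a fixed polytope. Up to logarithms, it is $\mu^{-k/4}$ for strongly convex objectives with Lipschitz Hessian on a fixed polytope, and $\mu^{-k/2}$ over all polytopes.

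## 1 Introduction

In toll design and hyperparameter selection, one constrained lower problem has to be solved for many values of an upper variable. We consider

$$
\min_{x\in X}F(x):=f(x,y^\star(x)),\qquad y^\star(x)\in\arg\min_{y\in Y}g(x,y). \tag{1}
$$

Barrier smoothing replaces $y^\star(x)$ by the *center* $y_\mu^\star(x)$, the minimizer of $g(x,\cdot)+\mu\phi$ for a barrier $\phi$ on $Y$. Hong and Grigas (2026) track this center with steps preconditioned by a frozen barrier Hessian. They keep the tracker inside the moving Dikin neighborhoods of the center, which they call the *Dikin tube*.

A frozen Hessian is reliable only within one neighborhood. The number of neighborhoods in the tube therefore measures how many metrics such a method has to form. The analysis of Hong and Grigas uses a uniform speed bound of order $1/\mu$ for the center, which corresponds to $\mu^{-k}$ neighborhoods over a $k$-dimensional region. A uniform bound cannot tell whether the tube is large because the lower response is complicated or because the barrier describes it inefficiently.

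We show that the inefficiency is limited on every instance. If any piecewise affine rule describes the lower response approximately with few pieces, then the tube is small, and Newton steps find a comparable rule.

### 1.1 Our Contributions

- **Instance-wise tube size.** We bound the tube size above and below by the size of the smallest $\epsilon$-optimal piecewise affine response (Theorem 1). The main tool is a monotone vector field on each piece of such a response that dominates the motion of the center (Proposition 2).
- **A competitive algorithm.** Algorithm 1 computes an $\epsilon$-optimal response on all of $X$. Its numbers of pieces and Newton steps are within a factor $O_k((\sqrt\nu\log(1/\mu))^k)$ of the least possible number of pieces at the same accuracy (Theorem 2). To our knowledge, this is the first such guarantee for parametric quadratic programming.
- **Comparison with curved responses.** On a polytope with $m$ inequalities, pieces of degree $p$ save at most a factor polynomial in $m$, $p$ and $\log(1/\epsilon)$ for fixed $k$ (Theorem 3).
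- **Worst-case sizes.** We identify the three regimes $\log^k(1/\mu)$, $\mu^{-k/4}$ and $\mu^{-k/2}$. The last occurs, up to logarithms, for Euclidean projection onto a polytope with only $O(k\log(1/\mu))$ inequalities (Theorem 4).

### 1.2 Related Work

Jiang et al. (2024) study the bias and smoothness of barrier reformulations in bilevel optimization, and Pfrommer et al. (2024) do so in predictive control. The exact solution of a strictly convex parametric quadratic program is piecewise affine (Bemporad et al., 2002), but solution paths can have exponentially many pieces (Gärtner et al., 2009; Mairal and Yu, 2012). For one parameter, approximate paths with $O(\epsilon^{-1/2})$ pieces are available (Giesen et al., 2012; Mairal and Yu, 2012; Ndiaye et al., 2019). Adaptive partitions handle several parameters (Johansen and Grancharova, 2003; Malyuta and Açıkmeşe, 2019), and polynomial bases give faster rates for smooth paths (Dong et al., 2025). These guarantees are not relative to the smallest piecewise affine response of the given instance.

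The closest instance-wise results concern linear objectives and convex bodies. Daskalakis et al. (2016) compare the Chord algorithm with the smallest approximation of a convex curve. Yıldırım and Todd (2001) compare the perturbations that one interior-point step can absorb with those that preserve an optimal basis. Allamigeon et al. (2022) compare an interior-point method with piecewise linear curves near the central path and with the simplex method. Vernicos and Walsh (2018) relate volumes in Hilbert geometry to the number of flags of approximating polytopes, also with a logarithmic factor raised to the dimension. For linear $g$, Theorem 1 is a barrier analogue of their result.

The quadratic case needs a different argument. Polyhedral approximation of the value function can take order $\epsilon^{-k/2}$ pieces even when no constraint is active and the response is affine. Other borrowed ideas are credited where they are used.

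## 2 Problem Formulation and Algorithm

Let $X=[0,1]^k$. After rescaling, this covers every box, and $k=1$ covers an outer step in any upper dimension. Let $Y\subset\mathbb R^{d_y}$ be compact and convex with nonempty interior, and let $\phi$ be a $\nu$-self-concordant barrier for $Y$. The main example is $Y=\{y:Ay\le b\}$ with $m$ nonzero rows, slacks $s(y)=b-Ay$, barrier $\phi=-\sum_i\log s_i$, and $\nu=m$.

Until Section 4, the lower objective is

$$
g(x,y)=\tfrac12y^\top Qy-\langle c(x),y\rangle,\qquad c(x)=c_0+Bx,\qquad Q\succeq0, \tag{2}
$$

up to a function of $x$ alone. This includes the lower objective in the toll model of Hong and Grigas (2026). We write $g^\star(x)=\min_{y\in Y}g(x,y)$ and

$$
W:=\max\{\langle B(x-x'),y-y'\rangle:\ x,x'\in X,\ y,y'\in Y\}.
$$

For $z\in\operatorname{int}Y$, let $H(z)=\nabla^2\phi(z)$ and $\|u\|_z^2=u^\top H(z)u$, with dual norm $\|\cdot\|_{z,*}$. We also write $\|u\|_Q^2=u^\top Qu$. The symbols $c_k,C_k$ denote positive constants that depend only on $k$ and may change between occurrences.

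### 2.1 Dikin Cells and Response Laws

**Definition 1 (Tube size).** A *Dikin cell* is a convex set $U\subseteq X$ with an anchor $z\in\operatorname{int}Y$ such that $\|y_\mu^\star(x)-z\|_z\le1/20$ for all $x\in U$. The *tube size* $\mathcal C_\mu$ is the least number of Dikin cells covering $X$.

For $k=1$, this is the least number of successive anchors that keep the center in a Dikin neighborhood while $x$ crosses the segment.

**Definition 2 (Response complexity).** An *$\epsilon$-law* on $S\subseteq X$ is a map $\bar y:S\to Y$ with $g(x,\bar y(x))\le g^\star(x)+\epsilon$ on $S$. Let $N_\epsilon^{(p)}$ be the least number of $k$-simplices with union $X$, each carrying an $\epsilon$-law that is polynomial of degree at most $p$. Set $N_\epsilon:=N_\epsilon^{(1)}$.

The simplices may overlap, and the laws need not agree where they meet. These numbers are finite for $\epsilon>0$ by uniform continuity.

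### 2.2 A Barrier-Metric Covering Algorithm

One Newton step from a fixed anchor $z$ is an affine function of the upper variable:

$$
T_z(x):=z+(Q+\mu H(z))^{-1}\bigl(c(x)-Qz-\mu\nabla\phi(z)\bigr),\qquad r_z(x):=\|T_z(x)-z\|_z.
$$

One factorization determines both $T_z$ and the convex function $r_z$. The algorithm uses $T_z$ on the region $\{r_z\le1/8\}$ and creates new anchors at the edge of the covered set.

**Algorithm 1 (Barrier-metric covering).**

*Input:* $x_0\in X$ and $z_0\in\operatorname{int}Y$ with $\|y_\mu^\star(x_0)-z_0\|_{z_0}\le1/28$.

1. Set $Z\gets\{z_0\}$.
2. While some $x\in X$ has $\min_{z\in Z}r_z(x)>1/8$:
   - choose $x\in X$ with $\min_{z\in Z}r_z(x)=1/8$, and a minimizing $z$;
   - add $T_z(x)$ to $Z$.
3. Return the laws $T_z$ and the regions $X_z:=\{x\in X:r_z(x)\le1/8\}$ for $z\in Z$.

One ordinary interior-point solve supplies the input. Choosing $x$ involves only the $|Z|$ stored quadratics $r_z^2$ in $k$ variables. For $k=1$ and $x_0=0$, one takes the right endpoint of the covered interval, which solves a scalar quadratic equation. The algorithm is then a tracker with an adaptive outer step.

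## 3 Covering Analysis under Dikin Geometry

We first show that a Dikin neighborhood yields an affine law. We then show that an affine law limits the motion of the center. Proofs are in the appendices.

### 3.1 Dikin Geometry

**Notations.** Let $d_\phi$ be the Riemannian distance induced by $H$ (Nesterov and Todd, 2002), and let

$$
D_\phi(y,y'):=\langle\nabla\phi(y')-\nabla\phi(y),y'-y\rangle .
$$

Cauchy–Schwarz along the segment from $y$ to $y'$ gives $d_\phi^2\le D_\phi$.

**Proposition 1 (Newton laws).** *Let $z\in\operatorname{int}Y$ and $x\in X$.*

*(i) If $t:=\|y_\mu^\star(x)-z\|_z<1$, then $r_z(x)\le t/(1-t)$.*

*(ii) If $r:=r_z(x)\le1/8$, then $T_z(x)\in\operatorname{int}Y$, and*

$$
\|y_\mu^\star(x)-T_z(x)\|_z\le2r^2,\qquad g(x,T_z(x))\le g^\star(x)+2\nu\mu .
$$

The reverse direction is harder. An $\epsilon$-law may run along $\partial Y$, at infinite barrier distance from every center, and it comes with no multipliers. The next result extracts control of the centers from such a law.

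**Proposition 2 (A dominating field).** *Suppose a convex set $S\subseteq X$ carries an affine $\epsilon$-law, and put $\Theta:=2\nu\mu+4\epsilon$. There is a map $M:S\to\mathbb R^k$ such that, for all $x,x'\in S$,*

$$
\mu D_\phi\bigl(y_\mu^\star(x),y_\mu^\star(x')\bigr)\le\langle M(x')-M(x),x'-x\rangle, \tag{3}
$$

$$
\langle M(x),x'-x\rangle\le\Theta. \tag{4}
$$

Thus $M/\mu$ behaves like the gradient of a barrier for $S$ with parameter $\Theta/\mu$, although it need not be a gradient. This moves the covering problem from $Y$ to a $k$-dimensional simplex, where it can be solved directly.

**Proposition 3 (Covering the centers).** *For all $\mu>0$ and $\epsilon\ge0$, the box $X$ is a union of at most*

$$
\mathcal B(\epsilon,\mu):=C_k\,N_\epsilon\Bigl(\sqrt{\nu+\epsilon/\mu}\;\log(2+W/\mu)\Bigr)^k
$$

*sets, over each of which the centers have $d_\phi$-diameter at most $1/100$.*

### 3.2 Tube Size and Algorithmic Guarantee

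**Theorem 1 (Tube size).** *For all $\mu>0$ and $\epsilon\ge0$, we have $c_kN_{2\nu\mu}\le\mathcal C_\mu\le\mathcal B(\epsilon,\mu)$. In particular, for $\epsilon=2\nu\mu$,*

$$
c_kN_\epsilon\ \le\ \mathcal C_\mu\ \le\ C_kN_\epsilon\bigl(\sqrt\nu\,\log(2+W/\mu)\bigr)^k. \tag{5}
$$

Since $N_\epsilon$ does not depend on $\phi$, no other barrier can shrink the tube at the same accuracy by more than the factor in (5). Taking $\epsilon=0$ in the upper bound compares the tube with the exact active-set description.

**Theorem 2 (Competitive covering).** *Algorithm 1 stops with $|Z|\le\mathcal B(\epsilon,\mu)$ simultaneously for all $\epsilon\ge0$, and uses one factorization per anchor. The regions $X_z$ cover $X$, and $T_z$ is a $2\nu\mu$-law on $X_z$.*

*Suppose also that $Q\succeq\rho I$ with $\rho>0$, and that $f$ is continuous and $\ell_f$-Lipschitz in $y$. Minimizing $f(x,T_z(x))$ over $z\in Z$ and $x\in X_z$ then gives a point $\hat x$ with*

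$$
F(\hat x)\le\min_XF+4\ell_f\sqrt{\nu\mu/\rho}.
$$

For jointly convex $f$, the last step consists of $|Z|$ convex problems in $k$ variables.

**Remark 1.** If $k=1$, $Q=0$ and $c_0=0$, the centers trace an ordinary central path and $N_0=1$. Theorem 2 then reduces to the classical $O(\sqrt\nu\log(2+W/\mu))$ iteration bound. In general, it charges this amount once per piece of the best approximate path, without knowing that path.

### 3.3 Polynomial Extension

On a polytope, curved pieces give only a limited advantage. Let $G:=\max_{X\times Y}(g(x,y)-g^\star(x))$.

**Theorem 3 (Polynomial laws).** *If $Y$ is a polytope with $m$ inequalities, then for all $p\ge1$ and $\epsilon>0$,*

$$
N_{C_k\epsilon}\le C_k\bigl(mp^3\log(m+mG/\epsilon)\bigr)^kN_\epsilon^{(p)}.
$$

*Consequently, Algorithm 1 with the logarithmic barrier and $\mu=\epsilon/(2m)$ returns $\epsilon$-laws with*

$$
|Z|\le C_k\bigl(m^{3/2}p^3\log(m+mG/\epsilon)\log(2+mW/\epsilon)\bigr)^kN_\epsilon^{(p)}\qquad\text{for every }p\ge1.
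$$

## 4 Worst-Case Tube Sizes

In this section $Y$ is a polytope with its logarithmic barrier. We allow nonquadratic objectives with the lower-level regularity used by Hong and Grigas (2026). Definition 1 applies unchanged.

**Assumption 1.** On $X\times Y$, the function $g$ is $\rho$-strongly convex in $y$, its gradient is $\ell_1$-Lipschitz, and its Hessian is $\ell_2$-Lipschitz.

**Theorem 4 (Three regimes).** *Suppose Assumption 1 holds and $\mu$ is below a sufficiently small absolute constant.*

*(i) If $g$ has the form (2), then $\mathcal C_\mu\le C(m,k)\log^k(2+W/\mu)$. For every multiple $m$ of $2k$, there is such an instance with $N_0\le k!$ and*

$$
\mathcal C_\mu\ge c_k\bigl(\sqrt m\log(2+W/\mu)\bigr)^k\qquad\text{for all }\mu\le1/(8m).
$$

*(ii) In general, $\mathcal C_\mu\le C\mu^{-k/4}\log^k(1/\mu)$, where $C$ depends on $k,m,\operatorname{diam}Y,\rho,\ell_1,\ell_2$. For each $\mu$, there is an instance on $Y=[0,1]^k$ with absolute constants $\rho,\ell_1,\ell_2$ for which $y^\star\equiv0$ and $\mathcal C_\mu\ge c_k\mu^{-k/4}$.*

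*(iii) Uniformly over polytopes, $\mathcal C_\mu\le C_k(1+\ell_1/\sqrt{\rho\mu})^k$. For each $\mu$, there is an instance of the form (2) with $Q=I$, $\|B\|=1$ and $m=O(k\log(1/\mu))$ for which*

$$
\mathcal C_\mu\ge c_k\bigl(\mu\log(1/\mu)\bigr)^{-k/2}.
$$

Part (i) shows that the factor in (5) is sharp. Part (ii) shows that (5) cannot hold under Assumption 1 alone. Part (iii) separates tracking from restarting. Following that tube along a unit segment takes nearly $\mu^{-1/2}$ metrics, while an interior-point method reaches the final center from the analytic center in polylogarithmically many Newton steps.

## 5 Discussion

For quadratic lower objectives, the Dikin tube is nearly as economical as the best piecewise affine description of the lower response. Its exponential dependence on $k$ is unavoidable, so the covering algorithm is suited to outer steps, solution paths and problems with few upper variables. We count Newton steps in exact arithmetic and do not optimize the constants $C_k$ or the powers of $m$ and $p$ in Theorem 3. Constraints that depend on $x$ are not treated here.

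## Appendix A. Standard Facts and Proof of Proposition 1

### A.1 Standard Facts

We use the following properties of self-concordant barriers (Nesterov, 2004, Chapter 4). We have $\nu\ge1$, and for $z\in\operatorname{int}Y$ and $y\in Y$,

$$
\|\nabla\phi(z)\|_{z,*}\le\sqrt\nu,\qquad\langle\nabla\phi(z),y-z\rangle\le\nu. \tag{6}
$$

If $\|h\|_z\le r<1$, then $z+h\in\operatorname{int}Y$ and

$$
(1-r)\|u\|_z\le\|u\|_{z+h}\le\frac{\|u\|_z}{1-r}. \tag{7}
$$

Integrating the Hessian comparison (7) gives

$$
\|\nabla\phi(z+h)-\nabla\phi(z)-H(z)h\|_{z,*}\le\frac{r^2}{1-r}. \tag{8}
$$

For $0<r<1$, it also gives

$$
\|y-z\|_z\le r\ \Rightarrow\ d_\phi(y,z)\le\frac r{1-r},\qquad
\|y-z\|_z\ge r\ \Rightarrow\ d_\phi(y,z)\ge r(1-r). \tag{9}
$$

The first implication uses the straight segment. The second uses the part of any curve from $z$ before it first reaches Dikin radius $r$.

We also use two elementary facts about covers. A polytope in $\mathbb R^k$ is a union of a number of simplices bounded in terms of $k$ and its number of inequalities. In a finite cover of a box or simplex by closed sets, members with empty interior can be discarded.

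### A.2 Proof of Proposition 1

Let $E(h)$ be the vector inside the norm in (8). Put $h_0=T_z(x)-z$ and $P=\mu(Q+\mu H(z))^{-1}$. Since $Q\succeq0$, we have $\|Pv\|_z\le\|v\|_{z,*}$ for all $v$. The point $z+h$ is the center exactly when $Q(z+h)+\mu\nabla\phi(z+h)=c(x)$, that is, when

$$
h=h_0-PE(h). \tag{10}
$$

**(i) Size of the step.** By (8) and (10), $\|h_0\|_z\le t+t^2/(1-t)=t/(1-t)$.

**(ii) Location of the center.** Feasibility of $T_z(x)$ follows from $r<1$. On the ball $\|h-h_0\|_z\le2r^2$, the condition $r\le1/8$ gives

$$
\|E(h)\|_{z,*}\le\frac{(r+2r^2)^2}{1-r-2r^2}\le\frac{50}{27}r^2\le2r^2 .
$$

The right side of (10) therefore maps this ball to itself. Brouwer's theorem gives a fixed point $h$, and $y:=z+h$ is the unique center.

**(ii) Objective gap.** Let $w=T_z(x)-y=PE(h)$. Both $\|w\|_z$ and $\|E(h)\|_{z,*}$ are at most $1/32$, and $\|h\|_z\le5/32$. Hence $\|w\|_y\le1/27$ and

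$$
\|w\|_Q^2\le w^\top(Q+\mu H(z))w=\mu\langle E(h),w\rangle\le\mu/1024 .
$$

Since $\nabla_yg(x,y)=-\mu\nabla\phi(y)$, the first bound in (6) yields

$$
g(x,y+w)-g(x,y)\le\mu\sqrt\nu/27+\mu/2048\le\nu\mu .
$$

Convexity and the second bound in (6) yield $g(x,y)-g^\star(x)\le\nu\mu$. ∎

## Appendix B. Proofs of Propositions 2 and 3

### B.1 Proof of Proposition 2

**Construction.** Let $\bar y$ be the affine law, and write $y(x)=y_\mu^\star(x)$. Define

$$
n(x)=c(x)-Qy(x)=\mu\nabla\phi(y(x)),\qquad\bar n(x)=c(x)-Q\bar y(x),\qquad e(x)=y(x)-\bar y(x).
$$

Then $\bar n=n+Qe$. Both $\bar y$ and $\bar n$ are affine. Denote their linear parts by $J$ and $R$, and set

$$
M(x):=J^\top n(x)+R^\top e(x).
$$

**Domination.** Write $\Delta$ for the value at $x'$ minus the value at $x$. Then

$$
\langle\Delta M,\Delta x\rangle=\langle\Delta n,\Delta\bar y\rangle+\langle\Delta\bar n,\Delta e\rangle=\langle\Delta n,\Delta y\rangle+\|\Delta e\|_Q^2 .
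$$

The first term on the right is $\mu D_\phi(y(x),y(x'))$, which proves (3).

**Upper bound.** Let $x''=(x+x')/2$, and abbreviate $n=n(x)$ and $e=e(x)$. Using $\bar y(x)=y(x)-e$ and $\bar n(x)=n+Qe$,

$$
\begin{aligned}
\langle M(x),x''-x\rangle&=\langle n,\bar y(x'')-\bar y(x)\rangle+\langle\bar n(x'')-\bar n(x),e\rangle\\
&=\langle n,\bar y(x'')-y(x)\rangle+\langle\bar n(x''),e\rangle-\|e\|_Q^2 .
\end{aligned} \tag{11}
$$

The first term in the last line is at most $\nu\mu$ by (6). For the second, observe that

$$
\bar y(x'')+\tfrac12e=\tfrac12\bigl(y(x)+\bar y(x')\bigr)\in Y.
$$

Since $\bar y(x'')$ is $\epsilon$-optimal at $x''$,

$$
-\epsilon\le g\bigl(x'',\bar y(x'')+\tfrac12e\bigr)-g\bigl(x'',\bar y(x'')\bigr)=-\tfrac12\langle\bar n(x''),e\rangle+\tfrac18\|e\|_Q^2 .
$$

Thus $\langle\bar n(x''),e\rangle\le2\epsilon+\frac14\|e\|_Q^2$, and (11) is at most $\nu\mu+2\epsilon$. Doubling proves (4). ∎

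### B.2 Proof of Proposition 3

It suffices to cover one simplex $S\subseteq X$ that carries an affine $\epsilon$-law. Let $v_0,\dots,v_k$ be its vertices, $o$ its barycenter, and $\beta_0,\dots,\beta_k$ its barycentric coordinates. Put $\delta=1/300$.

**Removing the boundary layer.** Let $\tau=\min\{1/2,\delta^2\mu/W\}$, with $\tau=1/2$ if $W=0$. Let $x^\tau=(1-\tau)x+\tau o$. Subtracting the center equations at $x$ and $x^\tau$ gives

$$
\mu D_\phi\bigl(y_\mu^\star(x),y_\mu^\star(x^\tau)\bigr)=\tau\langle B(o-x),\Delta y\rangle-\|\Delta y\|_Q^2\le\tau W\le\delta^2\mu .
$$

So $x\mapsto x^\tau$ moves each center by at most $\delta$ in $d_\phi$. We partition the image $S^\tau$ into sets over which the centers have diameter at most $\delta$. Over their preimages, the diameter is then at most $3\delta=1/100$.

**Dyadic classes.** On $S^\tau$, every $\beta_i$ is at least $\tau/(k+1)$. Split $S^\tau$ according to the index of a largest coordinate, and relabel so that this index is $0$. Split further according to the numbers $b_i\in\{1,\frac12,\frac14,\dots\}$ with $b_i/2<\beta_i\le b_i$ for $i=1,\dots,k$. The total number of classes is at most

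$$
(k+1)\bigl(1+\log_2((k+1)/\tau)\bigr)^k\le C_k\log^k(2+W/\mu).
$$

**Covering one class.** Since $\beta_0\ge\beta_i$, both points $x\pm\beta_i(v_i-v_0)$ lie in $S$. Hence (4) gives $\beta_i|\langle M(x),v_i-v_0\rangle|\le\Theta$, and

$$
\xi_i(x):=\frac{\beta_i}{b_i}\in[0,1],\qquad\zeta_i(x):=\frac{b_i\langle M(x),v_i-v_0\rangle}{2\Theta}\in[-1,1].
$$

For two points of the class, (3) yields

$$
\mu\,d_\phi\bigl(y_\mu^\star(x),y_\mu^\star(x')\bigr)^2\le\langle\Delta M,\Delta x\rangle=2\Theta\langle\Delta\zeta,\Delta\xi\rangle\le\frac\Theta2\|\Delta(\xi+\zeta)\|_2^2 .
$$

Partition $[-1,2]^k$ into at most $C_k(\Theta/\mu)^{k/2}$ cubes of diameter at most $\delta\sqrt{2\mu/\Theta}$, and group the points by the cube containing $\xi+\zeta$. This is the parametrization of Minty (1962), used in the manner of Dudley (1974). Over each group, the centers have diameter at most $\delta$. Multiplying the counts and using $\Theta/\mu\le4(\nu+\epsilon/\mu)$ completes the proof. ∎

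## Appendix C. Proofs of Theorems 1 and 2

### C.1 Proof of Theorem 1

**Upper bound.** Let $U$ be a set from Proposition 3, and let $z$ be one of the centers over $U$. Since $\frac1{90}\cdot\frac{89}{90}>\frac1{100}$, (9) gives $\|y_\mu^\star(x)-z\|_z<1/90$ on $U$. By Proposition 1(i), $r_z\le1/89$ on $U$. By convexity, the same holds on $\operatorname{conv}U$. Proposition 1(ii) now gives

$$
\|y_\mu^\star(x)-z\|_z\le\frac1{89}+\frac2{89^2}<\frac1{80}\qquad\text{on }\operatorname{conv}U. \tag{12}
$$

So $\operatorname{conv}U$ is a Dikin cell.

**Lower bound.** By Proposition 1(i), a Dikin cell with anchor $z$ lies in $\{r_z\le1/16\}$. In suitable affine coordinates on $\mathbb R^k$, we have $r_z^2=a^2+t_1^2+\dots+t_j^2$ for a constant $a$ and some $0\le j\le k$.

Tile $[-1/16,1/16]^j$ by at most $C_k$ cubes of diameter at most $1/16$. Keep the cylinders over those cubes that meet $\{r_z\le1/16\}$. On each of them $r_z\le1/8$, because $r_z$ is $1$-Lipschitz in $(t_1,\dots,t_j)$. Each cylinder meets $X$ in a polytope with at most $4k$ inequalities, on which $T_z$ is a $2\nu\mu$-law. Triangulating these polytopes gives $N_{2\nu\mu}\le C_k\mathcal C_\mu$. ∎

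### C.2 Proof of Theorem 2

**The choice of $x$ is possible.** The function $\min_{z\in Z}r_z$ is continuous, and it is at most $1/27$ at $x_0$ by Proposition 1(i). If it exceeds $1/8$ somewhere in $X$, it therefore equals $1/8$ somewhere in $X$.

**Anchors stay near centers.** Let $x_j$ be the point chosen when $z_j$ is added. By Proposition 1(ii) and (7),

$$
\|y_\mu^\star(x_j)-z_j\|_{z_j}\le\frac{1/32}{7/8}=\frac1{28}.
$$

This also holds for $j=0$. By (9), $d_\phi(y_\mu^\star(x_j),z_j)\le1/27$.

**Separation.** For $i>j$, we have $r_{z_j}(x_i)\ge1/8$. Proposition 1(i) forces $\|y_\mu^\star(x_i)-z_j\|_{z_j}\ge1/9$. By (9),

$$
d_\phi\bigl(y_\mu^\star(x_i),y_\mu^\star(x_j)\bigr)\ge\frac8{81}-\frac1{27}>\frac1{100}.
$$

Each set of Proposition 3 thus contains at most one $x_j$, which proves termination and the bound on $|Z|$. The stopping rule gives the cover, and Proposition 1(ii) gives the accuracy.

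**Upper objective.** Strong convexity gives $\|T_z(x)-y^\star(x)\|_2\le2\sqrt{\nu\mu/\rho}$ on $X_z$. Hence $|f(x,T_z(x))-F(x)|\le2\ell_f\sqrt{\nu\mu/\rho}$ there. Apply this at $\hat x$ and at a minimizer of $F$. ∎

## Appendix D. Proof of Theorem 3

Fix a simplex $S\subseteq X$ carrying an $\epsilon$-law of degree at most $p$, and put $L=\log(m+mG/\epsilon)$. We split $S$ into sets on which the slacks are nearly constant. On each set we interpolate affinely, and we then extend the interpolant far enough to triangulate.

**Nearly constant slacks.** Let $s_i^{\max}=\max_Ys_i$, and let $y^\circ$ be the average of $m$ points attaining these maxima. Mix the law with $y^\circ$, giving $y^\circ$ the weight $\tau=\epsilon/(\epsilon+G)$. By convexity, the result $\bar y$ is a $2\epsilon$-law of degree at most $p$. Its slacks $\bar s(x)=s(\bar y(x))$ satisfy

$$
\tau s_i^{\max}/m\le\bar s_i(x)\le s_i^{\max}\qquad\text{on }S.
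$$

Cut these ranges at thresholds with ratio $1+1/k$, using at most $C_kmL$ thresholds in total. A family of $n$ polynomials of degree at most $p$ in $k$ variables realizes at most $C_k(np)^k$ sign vectors (Pollack and Roy, 1993). Taking closures of the sign classes, we cover $S$ by at most $C_k(mpL)^k$ compact sets $U$ with

$$
\bar s(x')\le(1+1/k)\,\bar s(x)\qquad\text{for all }x,x'\in U. \tag{13}
$$

Discard the sets with empty interior, and fix one of the others.

**A gap bound.** If $c(x)=Q\hat y+A^\top\hat\lambda$ with $\hat\lambda\ge0$, completing the square gives

$$
g(x,y)-g^\star(x)\le\tfrac12\|y-\hat y\|_Q^2+\hat\lambda^\top s(y)\qquad\text{for all }y\in Y. \tag{14}
$$

Equality holds for an optimal primal–dual pair. Fix such a pair $(y^\star(x),\lambda(x))$ for each $x$. Together with (13), this gives

$$
\|\bar y(x)-y^\star(x)\|_Q\le2\sqrt\epsilon,\qquad0\le\lambda(x)^\top\bar s(x')\le4\epsilon\qquad\text{for }x,x'\in U. \tag{15}
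$$

**A feasible interpolant.** Choose $x_0,\dots,x_k\in U$ spanning a simplex of maximal volume. Its barycentric coordinates satisfy $|\beta_j|\le1$ on $U$, and hence on $K:=\operatorname{conv}U$. Define $\tilde y(x)=\sum_j\beta_j(x)\bar y(x_j)$. By (13), $|\bar s(x_j)-\bar s(x_0)|\le\bar s(x_0)/k$ coordinatewise. Therefore

$$
0\le s(\tilde y(x))\le2\bar s(x_0)\qquad\text{whenever }|\beta_1(x)|,\dots,|\beta_k(x)|\le1. \tag{16}
$$

**Accuracy on the hull.** Write $x\in K$ as a convex combination $\sum_l\alpha_lx_l'$ of points of $U$. For a map $h$ on $U$, put

$$
\Lambda h=\sum_j\beta_j(x)h(x_j)-\sum_l\alpha_lh(x_l').
$$

This operator annihilates affine maps, and the absolute values of its coefficients sum to at most $k+2$. Applying it to $c=Qy^\star+A^\top\lambda$ gives $Q\Lambda y^\star=-A^\top\Lambda\lambda$. Since $\Lambda\bar s=-A\Lambda\bar y$, (15) implies

$$
(\Lambda\bar y)^\top Q\Lambda y^\star=(\Lambda\lambda)^\top\Lambda\bar s\le4(k+2)^2\epsilon .
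$$

Using (15) once more,

$$
\|\Lambda\bar y\|_Q^2\le\|\Lambda(\bar y-y^\star)\|_Q^2+2(\Lambda\bar y)^\top Q\Lambda y^\star\le12(k+2)^2\epsilon .
$$

Now apply (14) with $\hat y=\sum_l\alpha_ly^\star(x_l')$ and $\hat\lambda=\sum_l\alpha_l\lambda(x_l')$. By (15) and (16),

$$
\|\tilde y(x)-\hat y\|_Q\le\|\Lambda\bar y\|_Q+2\sqrt\epsilon,\qquad\hat\lambda^\top s(\tilde y(x))\le8\epsilon .
$$

Thus $\tilde y$ is a $C_k\epsilon$-law on $K$.

**Extension to simplices.** The function $q(x)=g(x,\tilde y(x))-g(x,\bar y(x))$ is a polynomial of degree at most $2p$, and $|q|\le C_k\epsilon$ on $K$. In the coordinates $(\beta_1,\dots,\beta_k)$, the set $K$ lies in $[-1,1]^k$ and contains the standard simplex. It therefore contains a ball with some center $o$ and a radius $r_k$ depending only on $k$.

Every point within distance $r_k/p^2$ of $K$ lies in $o+(1+p^{-2})(K-o)$. By Chebyshev's extremal inequality, a polynomial of degree at most $2p$ that is bounded by $1$ on $[0,1]$ is bounded on $[0,1+p^{-2}]$ by

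$$
\cosh\bigl(2p\operatorname{arccosh}(1+2p^{-2})\bigr)\le e^4 .
$$

Applying this along rays from $o$ gives $|q|\le C_k\epsilon$ within distance $r_k/p^2$ of $K$.

Tile $[-1,1]^k$ by at most $C_kp^{2k}$ cubes of diameter at most $r_k/p^2$, and keep those that meet $K$. On the intersection of each kept cube with $S$, the map $\tilde y$ is feasible by (16) and has gap at most $2\epsilon+|q|\le C_k\epsilon$. Each intersection is a union of at most $C_k$ simplices.

Summing over $U$ and $S$ proves the first claim. The second follows from Theorem 2 with comparison tolerance $C_k\epsilon$. ∎

## Appendix E. Proof of Theorem 4

### E.1 Upper Bounds

**(i) Quadratic objectives.** For each $x$, some optimal multiplier is supported on a linearly independent set $I$ of active rows. For fixed $I$, the equality-constrained optimality system has a unique solution, since $Q\succ0$. That solution is affine in $x$, and it is primal and dual feasible on a polyhedron defined by $m$ inequalities. There are at most $2^m$ sets $I$, so $N_0\le C(m,k)$. Apply Theorem 1 with $\epsilon=0$.

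**(iii) Arbitrary polytopes.** Let $y,y'$ be the centers at $x,x'$. Subtracting their optimality conditions gives

$$
\mu D_\phi(y,y')+\rho\|y-y'\|_2^2\le\ell_1\|x-x'\|_2\|y-y'\|_2 .
$$

Consequently,

$$
\|y-y'\|_2\le\frac{\ell_1}\rho\|x-x'\|_2,\qquad d_\phi(y,y')\le\frac{\ell_1\|x-x'\|_2}{2\sqrt{\rho\mu}}. \tag{17}
$$

By (9), cubes of diameter at most $\sqrt{\rho\mu}/(25\ell_1)$ are Dikin cells.

**(ii) A fixed polytope.** Tile $X$ by $O(\mu^{-k/4})$ cubes of diameter at most $a\mu^{1/4}$, where $a$ is chosen below. Fix one cube and a point $x_0$ in it. Let $\tilde g$ be the second-order Taylor polynomial of $g$ at $(x_0,y_\mu^\star(x_0))$. For $x$ in the cube, let $y$ and $\tilde y$ be the centers of $g$ and $\tilde g$. By (17),

$$
\|\nabla_yg(x,y)-\nabla_y\tilde g(x,y)\|_2\le\frac{\ell_2}2\Bigl(1+\frac{\ell_1}\rho\Bigr)^2a^2\sqrt\mu\le\frac{\sqrt{\rho\mu}}{50}
$$

for a suitable $a=a(\rho,\ell_1,\ell_2)>0$. Since $\tilde g$ is $\rho$-strongly convex in $y$, subtracting the two center equations gives

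$$
\mu D_\phi(y,\tilde y)\le\frac{\sqrt{\rho\mu}}{50}\|y-\tilde y\|_2-\rho\|y-\tilde y\|_2^2\le\frac\mu{10^4}.
$$

Apply part (i) and (12) to $\tilde g$ on this cube, where $W\le\ell_1\sqrt k\operatorname{diam}Y$. The cube is covered by $O(\log^k(1/\mu))$ convex sets, each with an anchor $z$ such that $\|\tilde y-z\|_z\le1/80$. On such a set,

$$
d_\phi(y,z)\le\frac1{100}+\frac1{79}<\frac1{20}\cdot\frac{19}{20}.
$$

By (9), these sets are Dikin cells for $g$.

### E.2 Lower Bounds

**(i) Sharpness of the factor.** Let $m=2kj$, $Y=[0,1]^{kj}$ and

$$
g(x,y)=\sum_{i=1}^k\sum_{l=1}^j\bigl(\tfrac12y_{il}^2+x_iy_{il}\bigr).
$$

Then $y^\star\equiv0$, so $N_0\le k!$, and $W=m/2$. The center has $y_{il}=\sigma(x_i)$, where $\sigma=\sigma(t)$ solves $\sigma+t=\mu/\sigma-\mu/(1-\sigma)$. For $\mu\le1/16$, we have $\sigma(0)\ge\sqrt\mu/2$ and $\sigma(1)\le\mu$.

Put $\Psi(x)=\sqrt j\,(\log\sigma(x_i))_{i\le k}$. The barrier metric dominates $\sum dy_{il}^2/y_{il}^2$, so the distance between two centers is at least $\|\Psi(x)-\Psi(x')\|_2$. By (9), the image of a Dikin cell under $\Psi$ has diameter at most $2/19$. On the other hand, $\Psi(X)$ contains a cube of side $\frac14\sqrt j\log(1/\mu)$. Comparing volumes proves the claim, because $\log(2+W/\mu)\le2\log(1/\mu)$ for $\mu\le1/(8m)$.

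**(ii) An oscillating multiplier.** Let $\omega=\mu^{1/4}$, and sum $k$ independent copies of

$$
g_1(x,y)=\tfrac12y^2+\omega^3a(x)\sin(y/\omega),\qquad a(x)=1+\sin(x/\omega),\qquad y\in[0,1].
$$

For $\omega\le1/4$, Assumption 1 holds with $\rho=1/2$ and absolute constants $\ell_1,\ell_2$. Since $\partial_yg_1(x,0)\ge0$, the exact response is $0$. With $y=\omega^2v$, the center equation reads

$$
v+a(x)\cos(\omega v)-\frac1v+\frac{\omega^2}{1-\omega^2v}=0 .
$$

Its left side is increasing in $v$. As $\omega\to0$, the root tends to $1$ where $a=0$ and to $\sqrt2-1$ where $a=2$. For small $\mu$, these two centers differ by a factor larger than $2$.

Over a Dikin cell, each coordinate of the center varies by a factor at most $21/19$. The projection of the cell onto each axis is therefore an interval of length at most $2\pi\omega$. Hence $\mathcal C_\mu\ge(2\pi\omega)^{-k}$.

**(iii) A small polytope with a large tube.** We use a lifted approximation of a parabola, following the idea of Ben-Tal and Nemirovski (2001) and the sawtooth expansion of Yarotsky (2017).

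Let $n=\lceil\log_4(1/\mu)\rceil$ and $\gamma=\sqrt{\mu/n}$. Let $Y_1$ consist of the points $(u,v,\gamma w_1,\dots,\gamma w_n)$ that satisfy, with $w_0=u$,

$$
0\le w_j\le\min\{2w_{j-1},\,2-2w_{j-1}\}\quad(1\le j\le n),\qquad-1\le v\le\sum_{j=1}^n4^{-j}w_j .
$$

This is a full-dimensional polytope with $3n+2$ inequalities, and all $w_j$ lie in $[0,1]$.

Put $\chi(t)=t(1-t)$. Since $t+\chi(t)$ increases on $[0,1]$, we have $\chi(w_{j-1})\ge\frac14(w_j+\chi(w_j))$, with equality when $w_j$ is at its upper bound. Telescoping shows that $v\le\chi(u)$ on $Y_1$. It also shows that each $u\in[0,1]$ admits a feasible point with $v\ge\chi(u)-\mu$.

Define

$$
g_1(x,y)=\tfrac12\|y-(x,1,0,\dots,0)\|_2^2,\qquad\Phi_x(u)=\tfrac12(u-x)^2+\tfrac12(1-\chi(u))^2 .
$$

The coordinates $\gamma w_j$ contribute at most $\mu/2$ to $g_1$, and $1-\chi\ge3/4$. Hence

$$
g_1(x,y)\ge\Phi_x(u)+\tfrac34(\chi(u)-v),\qquad g_1^\star(x)\le\min_{[0,1]}\Phi_x+2\mu .
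$$

The function $\Phi_x$ is $1$-strongly convex. For $x\in[0,1]$, its minimizer $u_x$ lies in $(0,1)$ and satisfies

$$
x=u_x-(1-\chi(u_x))(1-2u_x). \tag{18}
$$

For $\epsilon\ge\mu$, every $\epsilon$-optimal point therefore has

$$
0\le\chi(u)-v\le4\epsilon,\qquad|u-u_x|\le\sqrt{6\epsilon}. \tag{19}
$$

Now take $Y=Y_1^k$ with the sum of $k$ copies of $g_1$, so that $m=k(3n+2)$. Put $\epsilon=2m\mu$. An affine $\epsilon$-law on a simplex is $\epsilon$-optimal in every factor. Evaluate factor $i$ at two points of the simplex and at their midpoint. The value of $\chi(u)-v$ at the midpoint exceeds the average of its endpoint values by $(\Delta u)^2/4$, so (19) gives $|\Delta u|\le4\sqrt\epsilon$.

The right side of (18) is Lipschitz in $u_x$ on $[0,1]$. Together with (19), this gives $|\Delta x_i|\le C\sqrt\epsilon$ for an absolute constant $C$. Each simplex thus has volume at most $(C\sqrt\epsilon)^k$. By Theorem 1,

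$$
\mathcal C_\mu\ge c_kN_\epsilon\ge c_k\epsilon^{-k/2}\ge c_k\bigl(\mu\log(1/\mu)\bigr)^{-k/2}.\qquad∎
$$
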